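# The Speed of Range Inflation in Min–Max Quantized Federated Learning with Gaussian Noise and Asymptotically Flat Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in federated learning (FL) can store its weights on a grid of $s+1=2^q$ points that is refitted to the smallest and largest weight after every update. We ask how this grid evolves. We study local SGD with $d\ge3$ parameters, unbiased stochastic rounding at a common bit-width, lossless uploads, a constant step size $\eta$, and isotropic Gaussian gradient noise of standard deviation $\sigma$. If the local gradients are bounded and vanish at infinity, the range of the global model almost surely grows linearly in time, up to logarithmic factors. Its long-run speed, measured as a harmonic mean, is exactly $\eta\sigma\,v(d,s)$ per step, where $v(d,s)$ is a stationary mean of an explicit finite Markov chain. The speed does not depend on the number of devices or of local steps. When $d\to\infty$ and $s/\ln d\to\infty$,

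$$v(d,s)\sim\frac{4+2\sqrt3}{\sqrt\pi}\cdot\frac{\ln d}{s}.$$

The growth survives a sufficiently weak restoring gradient. In this model, every bit-width therefore admits a smooth, convex, coercive loss on which training diverges almost surely, at every constant step size and with any number of devices.

## I. Introduction

On-device training is limited by memory and computing time, and low-precision weights reduce both. Chen et al. [1] combine weight quantization, gradient quantization and local updates to shorten the service delay of FL. Their weight quantizer rounds each coordinate without bias to a grid between the smallest and the largest coordinate. Their convergence proof represents this quantizer by a constant $\delta_w$. It yields an error floor that falls like $1/N$ with $N$ identical devices.

The rounding estimate in that proof comes from Li et al. [2], whose grid is fixed. A min–max grid moves with the weights. Rounding noise spreads the weights, the spread widens the grid, and a wider grid makes more noise. Fixed-grid analyses omit this loop. Analyses based on relative variance [4], [5] include it, but control it through a contraction assumption such as strong convexity.

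This leads to our question: *when the loss does not hold the weights in place, how fast does the grid expand, and does averaging over devices slow it down?* We answer it for $d\ge3$, isotropic Gaussian gradient noise, a constant step size, a common bit-width and lossless uploads.

- For bounded gradients that vanish at infinity, we prove an almost sure speed law. On a constant loss, the unquantized range after $k$ steps has order $\sqrt{k/N}$. The quantized range is $k^{1-o(1)}$, with a long-run speed that is the same for every $N$.
- We determine that speed up to absolute constants when $s$ exceeds a constant multiple of $\ln d$. We find its exact leading constant when $1\ll\ln d\ll s$.
- We show that weak restoring gradients do not stop the growth. This gives a convex example whose limiting gradient norm decreases neither with $N$ nor with the step size.

Section II sets up the model, and Section III explains the mechanism. Section IV states the results. Sections V and VI discuss earlier work and limitations. The appendices contain the proofs of the theorems.

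## II. Federated Learning with Min–Max Weight Quantization

### A. FL framework

Devices $n=1,\dots,N$ hold continuously differentiable losses $F_n:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_np_nF_n$, where the weights $p_n>0$ sum to one. Let $s=2^q-1$ with $q\ge1$. For a nonconstant vector $w$, define its *range* and *position* by

$$R(w)=\max_iw_i-\min_iw_i,\qquad \ell(w)=s\,\frac{w-(\min_iw_i)\mathbf 1}{R(w)}\in[0,s]^d .$$

**Definition 1 (Min–max quantizer).** Round each $\ell_i(w)$ independently to its floor or ceiling, preserving its mean, and call the result $\hat\ell$. Then

$$Q(w)=(\min_iw_i)\mathbf 1+\frac{R(w)}s\,\hat\ell .$$

Constant vectors are left unchanged.

Thus $\mathbb EQ(w)=w$ and $R(Q(w))=R(w)$. We call $w$ *on-grid* if $\ell(w)$ lies in the finite set of *level vectors*

$$\mathcal L=\{\ell\in\{0,\dots,s\}^d:\ \min_i\ell_i=0,\ \max_i\ell_i=s\}.$$

> **Algorithm 1.** In round $t=0,1,\dots$:
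> 1. Every device sets $w_n\leftarrow x^t$.
> 2. It repeats $w_n\leftarrow Q\big(w_n-\eta\,\widetilde g_n(w_n)\big)$ for $H$ steps, with fresh randomness.
> 3. The server sets $x^{t+1}=\sum_np_nw_n$.

This is the iteration analyzed in [1], with equal weight precision and exact uploads. An upload consists of $qd$ bits and two scalars, which we treat as real numbers.

**Assumption 1.** $\widetilde g_n(w)=\nabla F_n(w)+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_d)$ is independent across devices and steps.

**Assumption 2.** Every $\nabla F_n$ is bounded.

We measure the restoring force at infinity by

$$\gamma=\sigma^{-1}\max_n\ \limsup_{\|w\|\to\infty}\|\nabla F_n(w)\|_\infty .$$

The losses are *asymptotically flat* if $\gamma=0$. Examples are constant losses and the coercive loss $\ln(1+\|w-w^*\|_2^2)$.

### B. The speed of the range

Write $R_t=R(x^t)$. For $t\ge1$ it is almost surely positive, because the devices' ranges are conditionally independent with continuous laws and $\mathcal L$ is finite. We define the empirical speed as

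$$v_T=\ln T\Big/\sum_{t=1}^T\frac{\eta\sigma H}{R_t}. \tag{1}$$

Asymptotically, this is the harmonic mean of $R_t/(\eta\sigma Ht)$ with weights $1/t$. If the range gained exactly $c\eta\sigma$ per local step, then $v_T$ would tend to $c$.

## III. Understanding the Growth of the Range

### A. Impact of ties

Let $w$ be on-grid with levels $\ell$, and put $\lambda_i=\ell_i/s$. For an update $\zeta\in\mathbb R^d$, set

$$U=\max_{i:\ell_i=s}\zeta_i,\qquad B=\min_{i:\ell_i=0}\zeta_i,\qquad D_i=\zeta_i-\lambda_iU-(1-\lambda_i)B .$$

If $\|\zeta\|_\infty<R(w)/(4s)$, the new extremes come from the old top and bottom levels. Hence

$$R(w+\zeta)=R(w)+U-B,\qquad \ell_i(w+\zeta)-\ell_i=\frac{sD_i}{R(w)+U-B}\in[-1,1]. \tag{2}$$

When several coordinates share the top level, centered Gaussian noise gives $\mathbb EU>0$. The largest update moves the end of the grid, and rounding usually lifts the other tied coordinates to the new end. The same gain is then available at the next step.

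For $\zeta\sim\mathcal N(0,I_d)$ and $f:\mathcal L\to\mathbb R$, define

$$a(\ell)=\mathbb E(U-B),\qquad Gf(\ell)=\sum_{i}\sum_\pm\mathbb E(D_i)_\pm\,\big[f(\ell\pm e_i)-f(\ell)\big], \tag{3}$$

where $D_\pm=\max(\pm D,0)$. The operator $G$ generates a Markov chain on $\mathcal L$, and a move has positive rate exactly when its target lies in $\mathcal L$.

For $d\ge3$ the chain is irreducible. Indeed, with one top and one bottom coordinate held fixed, all others move freely, and any of them can take over either role. Let $\mu$ be the stationary law, and define

$$v(d,s)=\sum_{\ell\in\mathcal L}\mu(\ell)\,a(\ell). \tag{4}$$

### B. Impact of aggregation

The following explanation is informal; Lemma 2 makes it precise. At a large range, changes of level are rare. A change at device $n$ moves the average a fraction of about $p_n$ across one cell. The devices then round that coordinate independently in each round until they agree. Since rounding is unbiased, they adopt the change with probability about $p_n$.

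More devices therefore propose more changes, but each change is less likely to survive. The two effects cancel because $\sum_np_n=1$. This is the cancellation behind Kimura's neutral substitution rate in population genetics [8].

## IV. The Speed of Range Inflation

Throughout, $d\ge3$ and $\theta=\min\{1,(\ln d)/s\}$.

**Theorem 1 (Speed law).** *Under Assumptions 1 and 2, the following hold for all $N$, $H$, $(p_n)$, $\eta>0$ and $x^0$.*

*(a) If $\gamma<\theta/680$, there is a constant $C$, depending on the problem parameters, such that almost surely*

$$\frac{t}{(\ln t)^C}\le R_t\le Ct\quad\text{for all large }t,\qquad \liminf_{T\to\infty}v_T\ge\frac{\theta}{170}-4\gamma .$$

*(b) If $\gamma=0$, then $v_T\to v(d,s)$ almost surely.*

The proof is in Appendix A. Reducing the noise $\sigma$ within each device slows the range in proportion. Averaging independent noise across devices leaves its long-run speed unchanged.

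**Theorem 2 (Size of the speed).** *We always have $v(d,s)\ge\theta/170$. There is an absolute constant $C_0$ such that $v(d,s)\le C_0(\ln d)/s$ whenever $s\ge C_0\ln d$. If $d\to\infty$ and $s/\ln d\to\infty$, then*

$$v(d,s)=(c_*+o(1))\,\frac{\ln d}{s},\qquad c_*=\frac{4+2\sqrt3}{\sqrt\pi}\approx4.211 .$$

The proof is in Appendix B. In the last regime, each additional bit asymptotically halves the speed.

**Corollary 1 (Divergence on a convex loss).** *Let Assumption 1 hold, fix $0<\gamma<\theta/680$, and let every device hold $F(w)=\gamma\sigma\sqrt{1+\|w\|_2^2}$. For all $N$, $H$, $(p_n)$, $\eta>0$ and $x^0$, almost surely*

$$F(x^t)\ge t^{1-o(1)},\qquad \|\nabla F(x^t)\|_2\to\gamma\sigma=\sup_w\|\nabla F(w)\|_2 .$$

*If $Q$ is replaced by the identity, or by stochastic rounding to a fixed lattice $\delta\mathbb Z^d$, then $\sup_T T^{-1}\sum_{t<T}\mathbb EF(x^t)<\infty$.*

*Proof.* The first claims follow from Theorem 1(a) and $\|x\|_2\ge R(x)/2$.

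For either replacement, each local displacement $w-x^t$ has bounded conditional second moment. Moreover,

$$\langle x,\nabla F(w)\rangle\ge\gamma\sigma(\|x\|_2-1-2\|w-x\|_2).$$

Hence $\mathbb E\|x^{t+1}\|_2^2\le\mathbb E\|x^t\|_2^2-2\eta H\gamma\sigma\,\mathbb E\|x^t\|_2+C$. Summing over $t$ proves the last claim. ∎

Here the loss is smooth, the devices are identical, and the stochastic gradients are unbiased with bounded second moment. Yet the time average of $\mathbb E\|\nabla F(x^t)\|_2^2$ tends to $\gamma^2\sigma^2$ for all $\eta$ and $N$. A long-run bound of order $\eta+1/N$, which the fixed-step argument of [1] gives for constant $\delta_w$, therefore needs a bound on the grid spacing. The bit-width alone does not supply one.

## V. Related Work

The closest work is that of Chen et al. [1] and Li et al. [2]. The latter prove an error floor for stochastic rounding on a fixed grid. They also describe its small-step behavior by a Markov chain, of which (3) is a counterpart for a moving grid. Kim and Park [3] obtain hitting-time and error bounds for quadratics, again on a fixed grid.

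Khaled and Richtárik [4] and Chraibi et al. [5] study unbiased compression of iterates, with variance proportional to the squared norm. They give convergence guarantees for strongly convex or contractive problems, and the distributed bound in [5] divides the compression variance by the number of devices. Nikdan et al. [6] train without master weights through error compensation. Wang and Mahoney [7] derive scaling laws for stochastically rounded features. We know of no earlier result on the growth rate of a refitted quantization range.

Besides Kimura's idea [8], our proof uses the Lyapunov method for processes with vanishing drift, which goes back to Lamperti (see [9]). We combine it with the standard correction by a Poisson equation.

## VI. Conclusion

Under Gaussian gradient noise and asymptotically flat losses, a min–max grid expands at a long-run speed that aggregation does not change. The law is asymptotic in time. We do not bound when it sets in, and more devices or a deep well in the loss may delay it greatly. We have not treated unequal bit-widths or lossy uploads, nor determined the order of $v(d,s)$ for $s<C_0\ln d$.

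## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Rescale the weights so that $\eta\sigma=1$. A local step is then $w\mapsto Q(w+\zeta)$ with $\zeta=b+\xi$. Here $\xi$ is standard Gaussian, and the drift $b$ is determined by $w$ and the device. We have $\|b\|_\infty\le\bar b$ for a constant $\bar b$, and $\|b\|_\infty\le\gamma+o(1)$ as $R(w)\to\infty$.

Define $a_b$ and $G_b$ by (3) with $\zeta\sim\mathcal N(b,I_d)$, and put

$$\Gamma_bf=a_b+sG_bf .$$

This is continuous in $b$.

A round is *unanimous* if all devices return the same level vector. The average is then on-grid, with range $\sum_np_nR(w_n)$.

Since $R$ is a seminorm preserved by $Q$, every round satisfies

$$R_{t+1}\le R_t+\sum_{n}\sum_{k=1}^Hp_n\big(2\bar b+R(\xi_{n,k})\big). \tag{5}$$

The strong law gives $R_t\le Ct$ for all large $t$.

In this appendix, constants may depend on all fixed parameters, but not on the current model. The notation $\widetilde O$ also hides powers of $\ln R$.

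### A.2 Key Lemmas

**Lemma 1 (Unanimous rounds).** *For every $r\ge0$ there is $\pi_r>0$ with the following property. From any server model, the next round is unanimous and ends with range at least $r$ with probability at least $\pi_r$.*

*Proof.* Let $P_n$ be the law of the $H$ steps of device $n$, and $P_0$ the law with zero drift. In the last step, the difference of the first two coordinates before rounding is conditionally Gaussian with variance 2. So the final range is at least $r$ with probability at least $c_r=\mathbb P(|\mathcal N(0,2)|\ge r)$.

For some $\ell\in\mathcal L$, the event $E$ of returning levels $\ell$ with range at least $r$ thus has $P_0(E)\ge c_r/|\mathcal L|$. The Gaussian likelihood ratio $dP_0/dP_n$ has second moment at most $e^{Hd\bar b^2}$ under $P_n$. By Cauchy–Schwarz,

$$P_n(E)\ge P_0(E)^2e^{-Hd\bar b^2}.$$

The devices are independent given the server model, so these bounds multiply. ∎

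**Lemma 2 (One cycle).** *Suppose $f:\mathcal L\to\mathbb R$ satisfies*

$$0<v_-\le\Gamma_bf(\ell)\le v_+\qquad(\ell\in\mathcal L,\ \|b\|_\infty\le\gamma). \tag{6}$$

*Start from an on-grid model with levels $\ell$ and range $R$. Let $\tau\ge1$ be the first unanimous round, ending with levels $\ell'$ and range $R'$. Put*

$$Y=\ln\frac{1+R'}{1+R}+f(\ell')-f(\ell).$$

*As $R\to\infty$, uniformly in the starting model:*

1. *$\mathbb P(\tau>1)=O(1/R)$. Outside an event $\mathcal B$ of probability $\widetilde O(R^{-2})$, we have $\tau=\widetilde O(1)$, and all server ranges up to round $\tau$ are $R+\widetilde O(1)$.*
2. *$H(v_--o(1))/R\le\mathbb EY\le H(v_++o(1))/R$ and $\mathbb EY^2=O(1/R)$.*
3. *For some fixed $\beta>0$, $\mathbb Ee^{-\beta Y}\le1$ for all large $R$.*

*Proof.* **Step 1: one local step.** For a step from $w$ to $w^+$, say that coordinate $i$ *slips* if its new level is neither the floor nor the ceiling of $\ell_i(w)$. We have

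$$\|\ell(w+\zeta)-\ell(w)\|_\infty\le C\|\zeta\|_\infty/R(w).$$

Given $\zeta$, the slips are therefore independent, each with probability at most $C\|\zeta\|_\infty/R(w)$.

Suppose $w$ is on-grid with range $\rho$. Two simultaneous slips have probability $O(\rho^{-2})$, so (2) and Gaussian tails give

$$\mathbb E[R(w^+)-\rho]=a_b(\ell(w))+O(\rho^{-1}),$$

$$\mathbb E[f(\ell(w^+))-f(\ell(w))]=\frac s\rho G_bf(\ell(w))+O(\rho^{-2}). \tag{7}$$

**Step 2: two slips are rare.** Let $m=\lceil\ln^2R\rceil$. Let $\mathcal E$ be the event that $\tau\le m$ and that $\|\zeta\|_\infty\le m$ throughout the first $m$ rounds. By Lemma 1 and Gaussian tails, $\mathbb P(\mathcal E^c)=O(R^{-10})$.

Order the local steps of each round device by device. Before any slip, all level vectors equal $\ell$. A single slip produces a neighbor $\ell^*=\ell\pm e_i\in\mathcal L$. Two neighbors in $\mathcal L$ share a top coordinate and a bottom coordinate.

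Suppose that a set $\mathcal S$ of devices returns $\ell^*$ and the others return $\ell$, with ranges $\rho_n$. The average then has range $\sum_np_n\rho_n$ and position

$$(1-\varphi)\ell+\varphi\ell^*,\qquad \varphi=\frac{\sum_{n\in\mathcal S}p_n\rho_n}{\sum_np_n\rho_n}. \tag{8}$$

A device that starts there and does not slip obtains $\ell$ or $\ell^*$ and keeps it.

By induction, until the second slip or the first violation of the noise bound, only $\ell$ and $\ell^*$ occur in the first $m$ rounds, and every range is $R+O(m^2)$. During this period, each of at most $mNHd$ roundings slips with conditional probability $\widetilde O(1/R)$.

Let $\mathcal B$ be the union of $\mathcal E^c$ and the event of at least two slips in the first $m$ rounds. Then $\mathbb P(\mathcal B)=\widetilde O(R^{-2})$. Let $\mathcal A$ be the event of a slip in round 1. Integrating the bound of Step 1 over $\zeta$ gives $\mathbb P(\mathcal A)=O(1/R)$. Since $\{\tau>1\}\subset\mathcal A$, claim 1 follows.

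**Step 3: the mean.** Let $\ell_n^t$ be the levels returned by device $n$ in round $t$. Put $M_t=\sum_np_nf(\ell_n^t)$, so that $M_\tau=f(\ell')$. Let $\bar R$ be the $p$-weighted mean of the ranges returned in round 1.

All local models in round 1 are on-grid. Write $\ell_{n,k}$ and $b_{n,k}$ for their levels and drifts. Summing (7) gives

$$\mathbb E\Big[M_1-f(\ell)+\frac{\bar R-R}{R}\Big]=\frac1R\sum_{n}\sum_{k=1}^Hp_n\,\mathbb E\,\Gamma_{b_{n,k}}f(\ell_{n,k})+\widetilde O(R^{-2}). \tag{9}$$

By (6) and continuity in $b$, this lies between $H(v_--o(1))/R$ and $H(v_++o(1))/R$.

Next fix $1\le t<m$. Suppose that $\tau>t$, that only one slip has occurred, and that the noise bound has held so far. In (8),

$$\varphi=\sum_{n\in\mathcal S}p_n+\widetilde O(1/R).$$

In the next round, each device returns $\ell^*$ with probability $\varphi+\widetilde O(1/R)$ and $\ell$ with probability $1-\varphi+\widetilde O(1/R)$. The conditional mean of $M_{t+1}-M_t$ is thus $\widetilde O(1/R)$.

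This situation has probability $O(1/R)$, and the rest of $\{\tau>t\}$ lies in $\mathcal B$. Since $f$ is bounded, summation over $t$ gives $\mathbb E[M_\tau-M_1]=\widetilde O(R^{-2})$.

It remains to compare $\ln\frac{1+R'}{1+R}$ with $(\bar R-R)/R$. Outside $\mathcal A\cup\mathcal B$ we have $R'=\bar R$, so they differ by $\widetilde O(R^{-2})$. On $\mathcal A\setminus\mathcal B$ they differ by $\widetilde O(1/R)$.

For the event $\mathcal B$, note that always $Y\ge-\ln(1+R)-C$. By (5), $Y\le C$ on $\mathcal E$. By (5) and the geometric tail of $\tau$, $Y_+$ has bounded fourth moment. Cauchy–Schwarz on $\mathcal E^c$ now gives

$$\mathbb E\big[|Y|+Y^2+|\bar R-R|/R\,;\ \mathcal B\big]=\widetilde O(R^{-2}).$$

Hence $\mathbb EY$ equals (9) up to $\widetilde O(R^{-2})$.

**Step 4: higher moments.** Outside $\mathcal A\cup\mathcal B$ we have $Y=\widetilde O(1/R)$, and on $\mathcal A\setminus\mathcal B$ we have $|Y|\le C$. So $\mathbb EY^2=O(1/R)$, which completes claim 2.

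For $0<\beta\le1/2$, the event $\mathcal B$ contributes $\widetilde O(R^{-3/2})$ to $\mathbb Ee^{-\beta Y}$. Taylor expansion on its complement gives

$$\mathbb Ee^{-\beta Y}\le1-\beta\,\mathbb EY+C\beta^2/R+\widetilde O(R^{-3/2}).$$

Since $v_->0$, a small fixed $\beta$ proves claim 3. ∎

**Lemma 3 (Positive drift).** *The function $f(\ell)=(\theta s)^{-1}\ln\sum_ie^{\theta\ell_i}$ satisfies $\Gamma_bf\ge\theta/170-4\|b\|_\infty$.*

*Proof.* Let $\pi_i\propto e^{\theta\ell_i}$ sum to one. The move $\pm e_i$ changes $\theta sf$ by $\phi_i(\pm\theta)$, where $\phi_i(u)=\ln(1-\pi_i+\pi_ie^u)$. We have $\phi_i'(0)=\pi_i$, and $\phi_i''(u)\ge\pi_i(1-\pi_i)/e$ for $|u|\le1$. Therefore

$$\Gamma_bf\ge\sum_i\pi_i(a_b+\mathbb ED_i)+\frac{\theta}{2e}\sum_i\pi_i(1-\pi_i)\,\mathbb E|D_i| .$$

Since $\mathbb EU\ge-\|b\|_\infty$ and $\mathbb EB\le\|b\|_\infty$,

$$a_b+\mathbb ED_i=b_i+(1-\lambda_i)\mathbb EU-(2-\lambda_i)\mathbb EB\ge-4\|b\|_\infty .$$

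For an interior coordinate, $\xi_i$ is independent of $(U,B)$, so $\mathbb E|D_i|\ge\sqrt{2/\pi}$. Let $j$ be a top coordinate with the largest drift. Every other top coordinate has $\mathbb E|D_i|\ge\mathbb E(\xi_j-\xi_i)_+=1/\sqrt\pi$. The bottom level is symmetric.

Thus at least $d-2$ coordinates have $\mathbb E|D_i|\ge1/\sqrt\pi$. Any two weights $\pi_i$ have ratio at most $e^{\theta s}\le d$. These coordinates therefore carry weight at least $(d-2)/(3d-2)\ge1/7$. Similarly, $1-\pi_i\ge(d-1)/(2d-1)\ge2/5$. The claim follows from $35e\sqrt\pi<170$. ∎

### A.3 Main Results

Let $f$ satisfy (6). Let $\tau_0<\tau_1<\cdots$ be the times at which unanimous rounds end, with ranges $\rho_j$ and levels $\ell^{(j)}$. Put

$$Z_j=\ln(1+\rho_j)+f(\ell^{(j)}),\qquad \rho_j^*=\max_{i\le j}\rho_i,\qquad S_j=\sum_{i<j}\rho_i^{-1}.$$

The pathwise statements below hold almost surely. Lemma 1 gives $\tau_j=O(j)$ and $\rho_j^*\to\infty$. By (5), $\rho_j=O(j)$, so $S_j\to\infty$.

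By Lemma 2(3), $e^{-\beta Z_j}$ is a supermartingale while the range is large. Let $m$ be a large integer. After $Z$ first reaches $m$, optional stopping shows that it later falls below $m-(2/\beta)\ln m$ with probability at most $m^{-2}$. By Borel–Cantelli,

$$\rho_j\ge\rho_j^*/(\ln\rho_j^*)^C\quad\text{for all large }j. \tag{10}$$

In particular, $\rho_j\to\infty$.

By Lemma 2(2), the martingale part of $Z_j$ has predictable variation $O(S_j)$. The martingale strong law makes that part $o(S_j)$. Hence

$$Hv_-\le\liminf\frac{\ln\rho_j}{S_j}\le\limsup\frac{\ln\rho_j}{S_j}\le Hv_+ . \tag{11}$$

It follows that $j/\rho_j^*\le S_j=O(\ln j)$. With (10), this gives $\rho_j\ge j/(\ln j)^C$ for large $j$, after enlarging $C$. Thus $\ln\rho_j\sim\ln j$.

We now include the rounds that are not unanimous. The conditional probabilities $\widetilde O(\rho_j^{-2})$ of the events $\mathcal B$ are summable, so only finitely many of these events occur. Lemma 2(1) then gives $R_t\ge t/(\ln t)^C$ for all large $t$, after enlarging $C$ again.

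Outside $\mathcal B$, the intermediate rounds of cycle $j$ contribute $\widetilde O(1/\rho_j)$ to $\sum_t1/R_t$. Such rounds exist with conditional probability $O(1/\rho_j)$. The conditional means of these contributions are summable, so their total is finite.

For $\tau_j\le T<\tau_{j+1}$, we therefore have $\sum_{t=1}^T1/R_t=S_j+O(1)$ and $\ln T\sim\ln j$. By (1) and (11),

$$v_-\le\liminf v_T\le\limsup v_T\le v_+ .$$

For part (a), take $f$ from Lemma 3 and $v_-=\theta/170-4\gamma$. A finite $v_+$ exists by compactness.

For part (b), irreducibility provides a solution of the Poisson equation $sGf=v(d,s)-a$. Then $\Gamma_0f$ is identically $v(d,s)$. This constant is positive, because $a\ge0$ with strict inequality whenever an extreme level is shared. Take $v_-=v_+=v(d,s)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Additional Notation

Here $b=0$, $\Gamma=\Gamma_0$, $v=v(d,s)$ and $\Lambda=\ln d$. Constants $C$ are absolute. By stationarity,

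$$v=\mathbb E_\mu\,\Gamma f\qquad\text{for every }f:\mathcal L\to\mathbb R. \tag{12}$$

Define, for $\lambda\in\mathbb R$,

$$V(\lambda)=\sqrt{\tfrac2\pi\big(1+\lambda^2+(1-\lambda)^2\big)}=\sqrt{\tfrac2\pi\big(\tfrac32+2(\lambda-\tfrac12)^2\big)} .$$

If the top and bottom coordinates are both unique, then $a=0$. In that case $\mathbb E|D_i|=V(\lambda_i)$, except that $D_i=0$ at the two extremes.

Otherwise $a\ge1/\sqrt\pi$. We always have $|\mathbb ED_i|\le a$. Also, $D_i$ is $\sqrt2$-Lipschitz in $\xi$, so the Gaussian Poincaré inequality gives $\operatorname{Var}D_i\le2$. Thus $\mathbb E|D_i|\le a+\sqrt2$. Since $V\ge\sqrt{3/\pi}$, we conclude that

$$\mathbb E|D_i|\le(1+2a)V(\lambda_i)\ \text{ in every state},\qquad \mu(a>0)\le\sqrt\pi\,v. \tag{13}$$

Center the levels by setting $c=d^{-1}\sum_i\lambda_i$ and $z=\lambda-c\mathbf 1$. The move $\pm e_i$ changes $z$ by $\pm\tilde e_i/s$, where $\tilde e_i=e_i-\mathbf 1/d$. From $\mathbb ED_i=-\mathbb EB-\lambda_ia$ we get $\sum_i(\mathbb ED_i)\tilde e_i=-az$.

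For a twice continuously differentiable function $\Psi(z)$, Taylor's theorem now gives

$$\Gamma\Psi=a\big(1-\langle\nabla\Psi(z),z\rangle\big)+\frac1{2s}\sum_i\mathbb E|D_i|\,\Psi_i''. \tag{14}$$

Here $\Psi_i''$ is the second derivative in direction $\tilde e_i$ at some point $z+u\tilde e_i$ with $|u|\le1/s$.

Finally, let

$$h(u)=\sqrt{3/2+2u^2}-\sqrt{3/2},\qquad h_*=h(1/2).$$

The function $h$ is even and convex, with $|h'|\le\sqrt2$ and $h''\le2$. Direct calculation gives $c_*=\sqrt{2/\pi}\,/h_*$.

### B.2 Key Lemmas

**Lemma 4 (Upper bound).** *Put $K=\sqrt\Lambda$ and $A=(\Lambda+K)/h_*$. If $A\le s$, then*

$$v\le(1+2v)\,e^{3A/s}\,\frac As\Big(\sqrt{2/\pi}+\frac CK\Big).$$

*Proof.* Define

$$\Psi_r(z)=\ln r+\frac1K\ln\Big(\frac1d\sum_ie^{Ah(z_i/r)}\Big),\qquad f=\min_{r>0}\Psi_r .$$

The minimum exists because $z\ne0$ and $\Psi_r\to\infty$ as $r\to0$ or $r\to\infty$. Fix a state and a minimizing $r$. Since $f\le\Psi_r$ everywhere, with equality at this state, $\Gamma f\le\Gamma\Psi_r$ there.

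Put $u=z/r$, and let $\pi_i\propto e^{Ah(u_i)}$ sum to one. Minimality in $r$ gives

$$\sum_i\pi_iAu_ih'(u_i)=K. \tag{15}$$

This says $\langle\nabla\Psi_r,z\rangle=1$, so the first term of (14) vanishes.

By nonnegativity of relative entropy and $h(u)\le uh'(u)$,

$$\ln\Big(\frac1d\sum_ie^{Ah(u_i)}\Big)\le\sum_i\pi_iAh(u_i)\le K .$$

Hence $Ah(u_i)\le\Lambda+K$, which means $|u_i|\le1/2$ for every $i$. Since $z$ has range one, it follows that

$$r\ge1,\qquad\lambda_i\le r(\tfrac12+u_i),\qquad1-\lambda_i\le r(\tfrac12-u_i).$$

So $V(\lambda_i)\le rV(\frac12+u_i)$, and therefore

$$V(\lambda_i)\,h'(u_i)^2\le2r\sqrt{2/\pi}\;u_ih'(u_i). \tag{16}$$

Along a move, each $u_j$ changes by at most $1/s$. Each weight $\pi_j$ then changes by a factor of at most $e^{3A/s}$, and $h'(u_j)^2$ changes by at most $6/s$. Using $(\ln S)''\le S''/S$ for the sum $S$ of exponentials, we obtain

$$(\Psi_r)_i''\le\frac{e^{3A/s}}{Kr^2}\Big[\pi_i\big(A^2h'(u_i)^2+8A\big)+\frac{2A^2+8A}{d^2}\Big].$$

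Insert this into (14), and use (13), (15), (16) and $A\le Cd$. This gives

$$\Gamma f\le(1+2a)\,\frac{e^{3A/s}}{2sKr^2}\Big(2r\sqrt{2/\pi}\,AK+CA\Big).$$

Now use $r\ge1$ and (12). ∎

**Lemma 5 (Lower bound).** *If $d\to\infty$, $\Lambda/s\to0$ and $v=O(\Lambda/s)$, then $\liminf sv/\Lambda\ge c_*$.*

*Proof.* **Step 1: the test function.** Fix $\epsilon\in(0,1/2)$. All $o(1)$ terms below are uniform over states, for this fixed $\epsilon$. Set

$$\omega=2\Lambda/\epsilon,\qquad \chi(u)=\frac1{1+e^{-\omega u}},\qquad g(y)=\frac1{\epsilon+y_+}.$$

Write $\chi_i=\chi(z_i-y)$, and likewise for derivatives. Define

$$\nu(y)=\omega+\sum_i\chi_i,\qquad \kappa(y)=-\frac{\nu'(y)}{\nu(y)}=\sum_i\frac{\chi_i'}\nu,\qquad \Psi(z)=\frac1\Lambda\int_{-2}^2g\ln\nu\,dy .$$

Apart from the constant $\omega$, the function $\nu(y)$ is a smoothed count of the coordinates above $y$.

We have $\chi'\le\omega/4$, $\chi'\le\omega\chi$ and $|\chi''|\le\omega\chi'$. In particular, $0\le\kappa\le\omega$.

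Call $i$ *far* from $y$ if $|z_i-y|>\epsilon$. All far coordinates together contribute at most $de^{-\omega\epsilon}=1/d$ to $\kappa(y)$. Since $|z_i|\le1$,

$$(1-o(1))\Lambda\le\int_{-2}^2\kappa\,dy=\ln\frac{\nu(-2)}{\nu(2)}\le\Lambda. \tag{17}$$

**Step 2: the first-order term.** A coordinate that is not far from $y$ has $g(y)z_i\le1$. Hence

$$\langle\nabla\Psi,z\rangle=\frac1\Lambda\int_{-2}^2g\sum_i\frac{z_i\chi_i'}\nu\,dy\le\frac1\Lambda\int_{-2}^2\Big(\kappa+\frac gd\Big)dy\le1+o(1). \tag{18}$$

**Step 3: the second-order term.** Row $i$ of the Hessian of $\ln\nu$ in $z$ has absolute sum at most $2\omega\chi_i'/\nu\le2\chi_i'$. Every row of $\nabla^2\Psi$ thus has absolute sum at most $2/(\epsilon\Lambda)$. Replacing the direction $\tilde e_i$ by $e_i$ changes the second derivative by at most $6/(\epsilon\Lambda d)$.

Integration by parts gives

$$\Lambda\,\partial_{ii}\Psi=\int_{-2}^2\frac{\chi_i'}{\nu}\Big(g\kappa+g'-g\frac{\chi_i'}{\nu}\Big)dy-\Big[g\frac{\chi_i'}{\nu}\Big]_{-2}^{2}.$$

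The boundary term is at most $C_\epsilon d^{-2}$ in absolute value, and $|g'|+g\chi_i'/\nu\le C_\epsilon$. Along a move, each of $\chi_i'$, $\nu$ and $\kappa$ changes by a factor of at most $e^{2\omega/s}=1+o(1)$. Therefore

$$\Lambda\Psi_i''\ge\int_{-2}^2\frac{\chi_i'}\nu\big[(1-o(1))g\kappa-C_\epsilon\big]dy-\frac{C_\epsilon}{d}. \tag{19}$$

Suppose $a=0$. Since $|(\ln V)'|\le1$, every coordinate that is not far from $y$ has $V(\lambda_i)\ge(1-\epsilon)V(y+c)$. The far coordinates and the two extremes contribute at most $1/d+1/2<1$ to $\kappa$. So

$$\sum_i\mathbb E|D_i|\frac{\chi_i'}\nu\ge(1-\epsilon)V(y+c)(\kappa-1).$$

When $a>0$, we simply discard the nonnegative term in (19). Combining (13), (14) and (17)–(19) yields

$$\Gamma\Psi\ge\mathbf 1_{\{a=0\}}\frac{1-\epsilon-o(1)}{2s\Lambda}\int_{-2}^2g\,V(y+c)\,\kappa^2\,dy-o(1)\,a-\frac{C_\epsilon(1+a)}s. \tag{20}$$

**Step 4: a bound for every profile.** For $y>1-c+\epsilon$, all coordinates are far. By (17), $\int_{-2}^{1-c+\epsilon}\kappa\,dy=(1-o(1))\Lambda$. Cauchy–Schwarz on this interval gives

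$$\int_{-2}^2g\,V(y+c)\,\kappa^2\,dy\ge\frac{(1-o(1))\Lambda^2}{J(c)+C\epsilon},\qquad J(c)=\int_c^1\frac{\lambda-c}{V(\lambda)}\,d\lambda. \tag{21}$$

The function $\ln V$ is convex on $[0,1]$. Hence $(\lambda-c)_+\mathbf 1_{[0,1]}(\lambda)/V(\lambda)$ is log-concave in $(\lambda,c)$. Prékopa's theorem [10] states that marginals of log-concave functions are log-concave. Thus $J(c)J(1-c)\le J(1/2)^2$.

The harmonic mean of $J(c)$ and $J(1-c)$ is therefore at most $J(1/2)$. Adding $C\epsilon$ to both numbers raises their harmonic mean by at most $2C\epsilon$.

The reflection $\ell\mapsto s\mathbf 1-\ell$ preserves $\mu$ and $a$, and sends $c$ to $1-c$. Average (20) and (21) over reflected pairs of states, and apply (12) and (13):

$$v\ge(1-\sqrt\pi\,v)\,\frac{1-\epsilon-o(1)}{2\,(J(1/2)+2C\epsilon)}\cdot\frac\Lambda s-o\Big(\frac\Lambda s\Big).$$

Direct integration gives $2J(1/2)=\sqrt{\pi/2}\;h_*=1/c_*$. Take the limit, and then let $\epsilon\to0$. ∎

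### B.3 Main Results

Lemma 3 and (12) give $v\ge\theta/170$.

In Lemma 4 we have $K\ge1$ and $A\le11\Lambda$. If $s\ge C_0\Lambda$ with $C_0$ large enough, the factor multiplying $1+2v$ is at most $C\Lambda/s\le1/4$. Rearranging gives $v\le C_0\Lambda/s$.

If $d\to\infty$ and $\Lambda/s\to0$, that factor equals $(c_*+o(1))\Lambda/s$. Hence $\limsup sv/\Lambda\le c_*$. Lemma 5 now applies and gives the matching lower bound. ∎

## References

[1] R. Chen, D. Shi, X. Qin, D. Liu, M. Pan and S. Cui, "Service delay minimization for federated learning over mobile devices," arXiv:2205.09868.

[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein, "Training quantized nets: A deeper understanding," arXiv:1706.02379.

[3] N. Kim and S. Park, "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845.

[4] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716.

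[5] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim and M. Takáč, "Distributed fixed point methods with compressed iterates," arXiv:1912.09925.

[6] M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni, "ECO: Quantized training without full-precision master weights," arXiv:2601.22101.

[7] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074.

[8] M. Kimura, "Evolutionary rate at the molecular level," *Nature*, vol. 217, pp. 624–626, 1968.

[9] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems*. Cambridge University Press, 2016.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.
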